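# Optimal Shallow Neural Network Approximation for Korobov Functions: Exact Orders in $L_2$ and $H^1$ with Exact Boundary Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error, logarithms included, of ReLU networks with one hidden layer of $N$ neurons on the unit ball of the Korobov space $X^{2,p}([0,1]^d)$, for fixed $d\ge2$ and $2\le p\le\infty$. Its order is $N^{-2}(\log N)^{2d}$ in $L_2$ and $N^{-1}\log N$ in $H^1$. The lower bounds allow arbitrary weights. They exceed the error of the best $N$-dimensional linear space, so they do not follow from VC-dimension bounds. The upper bounds are attained by networks that vanish identically on the boundary of the cube. The boundary condition therefore does not change the order, although a nontrivial network satisfying it needs at least $2^{d-2}$ neurons.

## 1 Introduction

On isotropic Sobolev spaces, the approximation rates of ReLU networks deteriorate as the dimension grows. Additional structure in the target can prevent this. Barron's integral representation [1] is one such structure. Mixed smoothness, which underlies sparse grid methods, is another.

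**Definition 1** (Korobov space [3])**.** Let $\Omega=[0,1]^d$ and $2\le p\le\infty$. The space $X^{2,p}(\Omega)$ consists of the functions $f$ that vanish on $\partial\Omega$ and satisfy $D^\alpha f\in L_p(\Omega)$ whenever $\max_j\alpha_j\le2$. Its norm is $|f|_{2,p}=\|\partial_1^2\cdots\partial_d^2f\|_{L_p(\Omega)}$.

Montanelli and Du [13] approximated Korobov functions by deep networks, and Blanchard and Bennouna [2] did so with two hidden layers. Yang and Lu [20, Section 3] constructed networks that vanish on $\partial\Omega$, a useful property for Ritz methods [7]. At bounded depth, their networks reach $H^1$ error $O(N^{-1})$ with width $O(N(\log N)^d)$, and $L_p$ error $O(N^{-2})$ with width $O(N(\log N)^{3d})$. They also obtained super-convergence rates by bit extraction, which were extended in [10, 19].

The case of one hidden layer is left open in [20] and raised again in [9]. Liu, Mao and Zhou [11] proved the uniform rate $N^{-\frac25(1+\frac2d)}\sqrt{\log N}$ for a Korobov class. The isotropic theory [12, 15] gives $N^{-2/d}$ in $L_2$. Restriction to a line gives the classical lower bounds $N^{-2}$ in $L_2$ and $N^{-1}$ in $H^1$; see [16].

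In this paper we settle the question in these two norms. For $d\ge2$ and $2\le p\le\infty$, with $\phi$ ranging over networks with one hidden layer of $N\ge2$ neurons,
$$\sup_{|f|_{2,p}\le1}\inf_\phi\|f-\phi\|_{L_2(\Omega)}\asymp\frac{(\log N)^{2d}}{N^2},\qquad \sup_{|f|_{2,p}\le1}\inf_\phi\|f-\phi\|_{H^1(\Omega)}\asymp\frac{\log N}{N}.$$
The constants depend on $d$. The orders are the same whether or not $\phi|_{\partial\Omega}=0$ is required (Theorems 1 and 3). Thus, in $H^1$ and $L_2$, the bounded-depth results of [20] quoted above hold at depth one, with widths of order $N\log N$ and $N(\log N)^d$ respectively. Neither width can be reduced. The boundary condition alone forces a width exponential in $d$ (Theorem 2).

For comparison, the best linear spaces of dimension $N$ approximate $X^{2,2}$ with errors of order $N^{-2}(\log N)^{2(d-1)}$ and $N^{-1}$ [3, 6]. One hidden layer therefore needs exactly one more logarithmic factor in size, in both norms. An argument that uses only the number of parameters or the VC-dimension cannot detect this loss.

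Our upper bound follows the scheme of [15, 16]: expand in ridge functions, then replace their profiles by splines. The new step is a change of period that lets many frequencies share a direction while preserving the boundary values. The lower bound uses the Radon description of networks [14], directional cutoffs akin to ridgelets [5], and the quasi-norms of free-knot spline theory [4]. Its main new tools are a polynomial bound on cancellation among neurons (Proposition 2) and an inequality showing that the costs of different scales add up (Proposition 5).

Section 2 collects notation and tools. Section 3 treats networks with exact boundary values, and Section 4 proves the lower bounds.

## 2 Preliminaries

### 2.1 Notations of shallow neural networks

**1.** Throughout, $d\ge2$. We write $x=(z,y)$ with $z=x_1$, and $(\zeta,\eta)$ for the dual variables. Vectors in $\mathbb R^{d-1}$ are indexed by $2,\dots,d$. The open ball of radius $r$ about $0$ is $B_r$.

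**2.** Logarithms have base 2, and a *dyadic* number is a power of 2. The constants $C,c>0$ depend only on $d$ and on any subscripts.

**3.** For a periodic function $T$, $\|T\|_*$ is its root mean square over a period cell. If all periods are at most 8 and $|\lambda|\ge1$, then
$$\|T(\lambda\,\cdot)\|_{L_2(\Omega)}\le C\|T\|_*. \tag{1}$$

**4.** Let $\sigma(t)=\max\{t,0\}$. The class $\Sigma_N$ consists of the functions $c_0+\sum_{i=1}^Nc_i\sigma(w_i\cdot x+b_i)$, and $\Sigma_N^0$ consists of those that vanish on $\partial\Omega$. A *complex* network may have complex $c_i$. After renaming parameters, a network with $N$ neurons has the form
$$\phi(x)=\text{affine}+\tfrac12\sum_i c_i|\omega_i\cdot x-b_i|,\qquad |\omega_i|=1,\quad c_i\neq0, \tag{2}$$
with at most $N$ pairwise distinct hyperplanes.

### 2.2 Korobov spaces

Integration by parts shows that every $f\in X^{2,2}(\Omega)$ has an expansion
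$$f=\sum_{k\in\mathbb N_+^d}f_k\prod_j\sin(\pi k_jx_j),\qquad \sum_k f_k^2\prod_jk_j^4\le C|f|_{2,2}^2. \tag{3}$$
We need to change the period without losing the boundary values. For $\tau\in[\pi/4,\pi/2]$ and $l\ge0$, let $Y_l$ be the space of sums $\sum_{a=1}^{2^l}c_a\sin(\tau ax)$ that vanish at $x=1$, with the norm $\|\cdot\|_*$. Note that $Y_0=\{0\}$.

**Lemma 1.** Let $M\ge1$. On $\operatorname{span}\{\sin(\pi kx):1\le k\le M\}$ there are linear maps $\Delta_l$, $l\ge1$, with values in $Y_l\ominus Y_{l-1}$, such that $g=\sum_l\Delta_lg$ in $H^1(0,1)$ and
$$\sum_l\big[2^l(1+2^l/M)\big]^4\|\Delta_lg\|_*^2\le C\|g''\|_{L_2(0,1)}^2 .$$

*Proof.* Multiply $g$ by a fixed smooth even cutoff that equals 1 on $[-1,1]$ and is supported in $(-2,2)$. Expand the product on $(-\pi/\tau,\pi/\tau)$ as $\tilde g=\sum_ac_a\sin(\tau ax)$. Its second and fourth derivatives have norms at most $C\|g''\|_{L_2(0,1)}$ and $CM^2\|g''\|_{L_2(0,1)}$. Hence
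$$\sum_a[a(1+a/M)]^4c_a^2\le C\|g''\|^2_{L_2(0,1)},\qquad\sum_ac_a\sin\tau a=0 .$$
Since $\sin^2\tau\ge\frac12$ and $\sin^2\tau a+\sin^2\tau(a+1)\ge1-\cos\tau$, we have $\sum_{a\le2^l}\sin^2\tau a\ge c2^l$. By Cauchy–Schwarz,
$$2\operatorname{dist}(\tilde g,Y_l)^2=\sum_{a>2^l}c_a^2+\frac{\big(\sum_{a>2^l}c_a\sin\tau a\big)^2}{\sum_{a\le 2^l}\sin^2\tau a}\le C4^{-l}\sum_{a>2^l}a^2c_a^2 .$$
Let $\Delta_lg$ be the orthogonal projection of $\tilde g$ onto $Y_l\ominus Y_{l-1}$. Its norm is at most $\operatorname{dist}(\tilde g,Y_{l-1})$. Multiplying by the weights and summing first over $l$ proves the estimate, which also gives convergence in $H^1$. ∎

### 2.3 Propositions on ReLU networks

The first proposition turns trigonometric polynomials into networks.

**Proposition 1.** Fix a finite set $\mathcal A\subset\mathbb Z^d\setminus\{0\}$, $n\in\mathbb N_+$ and $\theta\in[0,1]$. For $\tau\in[\pi/4,\pi/2]$ and $T(x)=\sum_{a\in\mathcal A}c_ae^{\mathrm i\tau a\cdot x}$, put
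$$\tilde T(x)=\sum_{\nu\in\mathbb Z}\lambda_\nu^{-2}e^{-2\pi \mathrm i\nu\theta}\,T(\lambda_\nu x),\qquad\lambda_\nu=1+2\pi n\nu/\tau .$$

(i) If $T$ vanishes on all the hyperplanes $x_j=0$ and $x_j=1$, then so does $\tilde T$.

(ii) The real part of any finite sum of such functions $\tilde T$, with possibly different $\tau$, agrees on $\Omega$ with a network of at most $3n\sum_{a\in\mathcal A}|a|_1$ neurons.

*Proof.* Part (i) holds because $\lambda_\nu\equiv1$ modulo the period $2\pi/\tau$.

For (ii), write $\tilde T(x)=\sum_ac_ae_\tau(a\cdot x)$, where $e_\tau(t)=\sum_\nu\lambda_\nu^{-2}e^{-2\pi \mathrm i\nu\theta}e^{\mathrm i\tau\lambda_\nu t}$. The distribution $e_\tau''=-\tau^2e^{\mathrm i\tau t}\sum_\nu e^{2\pi \mathrm i\nu(nt-\theta)}$ is a sum of point masses on $(\mathbb Z+\theta)/n$. So $e_\tau$ is continuous and piecewise linear, with knots independent of $\tau$. On $\Omega$, the form $a\cdot x$ ranges over an interval of length $|a|_1$. Thus direction $a$ needs at most $n|a|_1+2$ neurons. ∎

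A bounded network may have arbitrarily large coefficients that cancel. Smooth averages of the coefficients are nevertheless polynomially bounded.

**Proposition 2.** Let $\phi$ be a complex network (2) with $N$ neurons. Let $\Theta\in C^2(S^{d-1}\times\mathbb R)$ satisfy $\Theta(-\omega,-b)=\Theta(\omega,b)$ and vanish for $|b|\ge1/4$. Then
$$\Big|\sum_ic_i\Theta(\omega_i,b_i)\Big|\le CN^6\|\Theta\|_{C^2}\|\phi\|_{L_1(B_{1/2})}.$$

*Proof.* Write $\omega=(\omega_1,\omega')$. By scaling, a partition of unity and a rotation, assume that $\|\Theta\|_{C^2}\le1$ and that $|\omega'|\le|\omega_1|/100$ on the support of $\Theta$. Terms with $\omega_{i1}=0$ do not enter the sum and are constant in $z$, so they play no role.

For the other terms, put $p_i=(b_i,\omega_i')/\omega_{i1}$ and $\tilde c_i=c_i|\omega_{i1}|$. For $p=(\beta,t)\in\mathbb R^d$, put $Z_y(p)=\beta-t\cdot y$. The $i$th term of (2) is $\frac12\tilde c_i|z-Z_y(p_i)|$. The sum to be estimated is $\sum_i\tilde c_i\tilde\Theta(p_i)$, where $\|\tilde\Theta\|_{C^2}\le C$ and $\tilde\Theta$ is supported in $U=\{|\beta|\le0.26,\ |t|\le0.01\}$.

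*Choice of $d$ lines.* Fix small balls in $\{|y|\le1/4\}$ around the $d$ vertices of a simplex. For any choice of $y_k$ in the $k$th ball, the forms $Z_k=Z_{y_k}$ are then uniformly well-conditioned coordinates on $\mathbb R^d$. For $p\ne0$, the inequality $|Z_y(p)|\le\delta|p|$ holds on at most a fraction $C\delta$ of each ball. By a union bound and Fubini's theorem, we can choose the $y_k$ so that, for all $i,j,k$,
$$|Z_k(p_i-p_j)|\ge cN^{-2}|p_i-p_j|,\qquad\|\phi(\cdot,y_k)\|_{L_1(-0.4,0.4)}\le C\|\phi\|_{L_1(B_{1/2})}. \tag{4}$$

*Splitting $\tilde\Theta$.* Take a Euclidean minimal spanning tree of the points $p_i$ and delete the edges longer than $1/(100N)$. Points in different components are more than $1/(100N)$ apart. Points $p_i,p_j$ in the same component are joined by a tree path of length at most $\min\{1/100,\,N|p_i-p_j|\}$.

In each component that meets $U$, choose a root $p_*$ and set
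$$v_{ik}=\frac{\tilde\Theta(p_*)}d+\int_{p_*}^{p_i}\frac{\partial\tilde\Theta}{\partial Z_k}\,dZ_k,$$
integrating along the tree. In the other components set $v_{ik}=0$. In all cases put $v_{ik}'=(\partial\tilde\Theta/\partial Z_k)(p_i)$. Then $\sum_kv_{ik}=\tilde\Theta(p_i)$, and the data satisfy Whitney's compatibility conditions [18] in the form
$$|v'_{jk}-v'_{ik}|\le C|p_i-p_j|,\qquad|v_{jk}-v_{ik}-v_{ik}'Z_k(p_j-p_i)|\le CN^2|p_i-p_j|^2 .$$
Within a component, the second bound follows from the length of the path. Between components, it follows from the separation and from $|v_{ik}|,|v'_{ik}|\le C$.

Nonzero data occur only where $|Z_k(p_i)|\le0.3$. Let $h_k$ be the piecewise cubic Hermite interpolant of the data $(v_{ik},v'_{ik})$ at the nodes $Z_k(p_i)\in(-0.4,0.4)$, with zero data at $\pm0.4$, extended by zero. By (4), $|h_k''|\le CN^6$. Finally,
$$\sum_i\tilde c_i\tilde\Theta(p_i)=\sum_{k,i}\tilde c_ih_k(Z_k(p_i))=\sum_k\int\phi(z,y_k)h_k''(z)\,dz ,$$
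and (4) completes the proof. ∎

## 3 Approximation in Korobov Spaces with Exact Boundary Values

Since $|f|_{2,2}\le|f|_{2,p}$, the following theorem covers every $p\ge2$.

**Theorem 1.** Let $d\ge2$, $N\ge2$ and $f\in X^{2,2}(\Omega)$. There is $\phi\in\Sigma_N^0$ such that
$$\|f-\phi\|_{L_2(\Omega)}\le C\frac{(\log N)^{2d}}{N^2}|f|_{2,2},\qquad\|f-\phi\|_{H^1(\Omega)}\le C\frac{\log N}N|f|_{2,2},$$
where $C$ depends only on $d$.

*Proof.* It suffices to use $CN$ neurons. Assume that $|f|_{2,2}\le1$ and, by truncation, that the sum (3) is finite. Split it into $d$ parts according to the position of the largest $k_j$. By symmetry we may then assume that $f=\sum_{k\ge1}\sin(\pi kz)g_k(y)$, where $g_k$ is a sine polynomial of degree at most $k$ in each variable.

*Blocks.* To each $k$ attach the dyadic $M$ with $2k\le M<4k$, and put $\tau=\pi k/M$. Applying Lemma 1 in each variable gives $g_k=\sum_{l\in\mathbb N_+^{d-1}}g_{k,l}$. The function $T_{k,l}=\sin(\tau Mz)g_{k,l}(y)$ vanishes on all the hyperplanes $x_j\in\{0,1\}$. It has the form required in Proposition 1, with
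$$\mathcal A_{M,l}=\{a\in\mathbb Z^d:a_1=\pm M,\ |a_j|\le2^{l_j}\text{ for }j\ge2\}.$$
The *block* $(M,l)$ is the sum of the $T_{k,l}$ over all $k$ attached to $M$. Put
$$S=S_{M,l}=M\prod_{j\ge2}2^{l_j}(1+2^{l_j}/M),\qquad\beta^2=\beta_{M,l}^2=S^4\sum_{M/4<k\le M/2}\|T_{k,l}\|_*^2 .$$
Norms of Hilbert space operators multiply under tensor products. Hence Lemma 1 and (3) give $\sum_{M,l}\beta^2\le C$. Moreover,
$$\#\mathcal A_{M,l}\le C2^{|l|_1},\qquad|a|_1\le C2^{-|l|_1}S\quad\text{for }a\in\mathcal A_{M,l}. \tag{5}$$

*The network.* Give the block $(M,l)$ the budget
$$N_l=\frac N{(\log N)^d}+2^{-|l|_1/2}\frac N{\log N}.$$
Discard the block if $S>N_l$. Otherwise apply Proposition 1 with $n=\lceil N_l/S\rceil$ and a uniformly random $\theta$, chosen independently for each block. Let $\phi$ be the real part of the total. It vanishes on $\partial\Omega$.

By (5), a retained block uses at most $CnS\le CN_l$ neurons. For retained blocks, $M$ and each $l_j$ take $O(\log N)$ values. Summing the two terms of $N_l$ separately gives at most $CN$ neurons.

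*Retained blocks.* Before taking real parts, the error of a retained block is
$$e_{M,l}=\sum_{\nu\ne0}e^{-2\pi \mathrm i\nu\theta}\sum_k\lambda_\nu^{-2}T_{k,l}(\lambda_\nu x),$$
where $\lambda_\nu$ depends on $k$ and $|\lambda_\nu|\ge n|\nu|$. Averaging over $\theta$ removes the cross terms in $\nu$. For fixed $\nu$, the $k$th term has the factor $\sin(\pi(k+2Mn\nu)z)$, so these terms are orthogonal in $L_2(\Omega)$ and in $H^1(\Omega)$. By (1) and (5),
$$\mathbb E\|e_{M,l}\|_{L_2}^2\le C\beta^2N_l^{-4},\qquad\mathbb E\|e_{M,l}\|_{H^1}^2\le C\beta^24^{-|l|_1}N_l^{-2}.$$
The errors of different blocks are independent and have mean zero, so these expectations add. Their sums are at most $C(\log N)^{4d}N^{-4}$ and $C(\log N)^2N^{-2}$. By Markov's inequality, one choice of the shifts achieves both bounds up to a constant.

*Discarded blocks.* The $T_{k,l}$ are orthogonal on $\Omega$ for different $k$. For fixed $k$, they are orthogonal on the period cell. By (1), the discarded part has squared $L_2$ norm at most $C\sum\beta^2N_l^{-4}$, as required. Using orthogonality in $k$ and the triangle inequality in $l$, its $H^1$ norm is at most
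$$C\sum_l2^{-|l|_1}N_l^{-1}\le C\,\frac{\log N}{N}.\qquad∎$$

The constant in Theorem 1 hides an unavoidable dependence on the dimension.

**Theorem 2.** Let $d\ge2$. The least $N$ for which some $\phi\in\Sigma_N^0$ is not identically zero on $\Omega$ lies between $2^{d-2}$ and $2^d$.

*Proof.* For the upper bound we use an alternating sum, like the switching components of discrete tomography [8]:
$$\sum_{a\in\{1,2\}^d}(-1)^{|a|_1}\sigma(1-a\cdot x).$$
On a facet $x_j=0$ the terms cancel in pairs, and on a facet $x_j=1$ they all vanish. At $(1,\dots,1)/(d+1)$, exactly one term is nonzero.

Conversely, let $\phi\in\Sigma_N^0$ be nonzero on $\Omega$. It is not affine there, so some form $\ell=\omega_i\cdot x-b_i$ in (2) takes both signs on $\Omega$. Take a minimal face on which it does so. By minimality, $\ell$ is nonzero at two antipodal vertices of this face and zero at all the others. In dimension at least three, the other vertices affinely span the face, which is impossible.

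So $\ell$ takes both signs on a two-dimensional face, say $x_3=\dots=x_d=0$. Call its restriction $\ell_0(x_1,x_2)$. Let $\mathcal H\neq\emptyset$ be the set of $(a_3,\dots,a_d)$ for which the hyperplane $\ell_0+\sum_{j\ge3}a_jx_j=0$ occurs in (2).

For each $j\ge3$, such a hyperplane produces a kink in the relative interior of the facet $x_j=0$. Since $\phi$ vanishes there, another hyperplane must have the same trace on that facet. Thus each point of $\mathcal H$ has, for each $j\ge3$, a partner in $\mathcal H$ that differs from it exactly in coordinate $j$. Slicing along the last coordinate and using induction gives $\#\mathcal H\ge2^{d-2}$. ∎

This obstruction disappears with two hidden layers. The function $\sigma\big(1-\sum_j[\sigma(1-2x_j)+\sigma(2x_j-1)]\big)$ is nonzero, vanishes on $\partial\Omega$ and uses $2d+1$ neurons.

## 4 Optimality of the Rates in the $L_2$ and $H^1$ Norms

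In this section we show that Theorem 1 is sharp, even for the smallest Korobov ball and with no boundary condition on the network.

**Theorem 3.** Let $d\ge2$. There is $c>0$, depending only on $d$, such that for all $N\ge2$,
$$\sup_{|f|_{2,\infty}\le1}\inf_{\phi\in\Sigma_N}\|f-\phi\|_{L_2(\Omega)}\ge c\frac{(\log N)^{2d}}{N^2},\qquad\sup_{|f|_{2,\infty}\le1}\inf_{\phi\in\Sigma_N}\|f-\phi\|_{H^1(\Omega)}\ge c\frac{\log N}N .$$

We prove the two bounds together. Put $s=2$ for $L_2$ and $s=1$ for $H^1$, and let $q=2/(2s+1)$. Then $q/2+sq=1$ and $1/5<q<1$.

The plan is to sort the neurons by direction and smooth each group. A good network forces the smoothed groups to have a small $\ell_q$ quasi-norm (Proposition 4). The target forces this quasi-norm to be large (Propositions 3 and 5).

Translate $\Omega$ so that its center is $0$. By monotonicity, we may assume that $N$ is large. Let $R$ be the largest power of 16 not exceeding $N^{1/(100d)}$.

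### 4.1 The target function

**Definition 2.** Let $\mathcal K$ be the set of $k=(M,k')\in\mathbb N_+^d$ such that $M\in[R^{1/2},R]$ is dyadic and, for all $j\ge2$,
$$k_j\le R^{1/4}\quad\text{if }s=2,\qquad\qquad k_j=1\quad\text{if }s=1 .$$
For $n\in\mathbb Z^d$ write $D_n=|n_2\cdots n_d|$. Put
$$J=\sum_{k\in\mathcal K}D_k^{-1},\qquad a_k=(JD_k)^{-1/2},\qquad A_k=a_kD_k^{-2}.$$

Then $J\asymp(\log N)^d$ for $s=2$, and $J\asymp\log N$ for $s=1$. Our goal is therefore the lower bound $c(J/N)^s$. In both cases,
$$\sum_ka_k^2=1,\qquad A_k^q=J^{sq}a_k^2,\qquad A_k\ge R^{-d}. \tag{6}$$

Fix a smooth even function $\psi_0$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(\zeta)=\psi_0(\zeta)-\psi_0(2\zeta)$. For dyadic $\lambda$ and a Schwartz function $\chi$ on $\mathbb R^{d-1}$, let $P_\lambda$, $\Pi_\lambda$ and $T_{\chi,\lambda}$ be the Fourier multipliers with symbols
$$\psi_0(\zeta/\lambda),\qquad\psi(\zeta/\lambda),\qquad\chi(\eta/\zeta)\psi(\zeta/\lambda).$$
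All sums over $\lambda$ or $M$ are dyadic.

Fix a Schwartz function $\chi_*$ with $\chi_*(0)=1$ whose Fourier transform is supported in $B_{1/100}$. For $k\in\mathcal K$ put
$$\chi_k(t)=\frac{Mt_2}{k_2}\,\chi_*(Mt-k').$$
The prefactor equals $1+(Mt_2-k_2)/k_2$. So, as functions of $Mt-k'$, the $\chi_k$ form a bounded family of Schwartz functions with Fourier support in $B_{1/100}$.

Write $\varrho=1+|Mt-k'|$ and $D(M,t)=\prod_{j\ge2}(1+M|t_j|)$. For every $\mu>0$,
$$|\chi_k(t)|\le C_\mu\min\{1,M|t_2|\}\varrho^{-\mu},\quad|\partial^\gamma\chi_k(t)|\le C_{\mu,\gamma}M^{|\gamma|}\varrho^{-\mu},\quad(2\varrho)^{-d}\le\frac{D_k}{D(M,t)}\le\varrho^d. \tag{7}$$

Given a $2\pi$-periodic trigonometric polynomial $F$ and a dyadic $\Gamma\ge2$, put
$$U_k=T_{\chi_k,M}\,\partial_z^2F,\qquad V_k=\sum_{\lambda>\Gamma M}T_{\chi_k,\lambda}\,\partial_z^2F .$$
In this section, $\mathbb E$ averages over $x$ in the torus and over $k\in\mathcal K$ with the weights $a_k^2$.

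**Proposition 3.** There is a complex trigonometric polynomial $F$ of degree at most $2R$ in each variable, with $\|D^\alpha F\|_\infty\le C$ for $\max_j\alpha_j\le2$, such that for every dyadic $\Gamma\ge2$,
$$\mathbb E\min\{1,|U_k|/A_k\}\ge c,\qquad\mathbb E\,|V_k|/A_k\le C/\Gamma .$$

*Proof.* By Khintchine's inequality, for some choice of signs the polynomial $\sum_k\pm a_ke^{\mathrm ik\cdot x}$ has $L_1$ norm at least $c$. By duality there is $g$ with $\|g\|_\infty\le1$ and $\sum_ka_k|\hat g(k)|\ge c$.

In each variable, subtract the mean of $g$ and apply the de la Vallée Poussin operator of order $R$. This preserves $\hat g$ on $\mathcal K$. The new $g$ satisfies $\|g\|_\infty\le C$ and has only frequencies $n$ with $1\le|n_j|\le2R$. Put $\hat F(n)=\hat g(n)/\prod_jn_j^2$. The derivative bounds follow because integration is bounded on bounded functions of mean zero.

Let $n$ be such a frequency, and suppose $\vartheta=M/|n_1|\le2$. By (7),
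$$\sum_{k'}D_k^4\,|\chi_k(n'/n_1)|^2\le C\min\{1,\vartheta|n_2|\}^2\prod_{j\ge2}(1+\vartheta|n_j|)^4\le C\vartheta^2D_n^4 .$$
The coefficients of $\partial_z^2F$ have modulus $|\hat g(n)|/D_n^2$, and $a_k^2/A_k^2=D_k^4$. Parseval's identity gives
$$\mathbb E\frac{|U_k|^2}{A_k^2}\le C\sum_n|\hat g(n)|^2\sum_{M\le2|n_1|}\frac{M^2}{n_1^2}\le C .$$
For $V_k$ the inner sum runs only over $M\le|n_1|/\Gamma$. Hence $\mathbb E|V_k|^2/A_k^2\le C\Gamma^{-2}$, which proves the second claim.

Let $X=|U_k|/A_k$. Since $\psi(1)=\chi_k(k'/M)=1$,
$$\mathbb EX\ge\sum_ka_k^2|\hat U_k(k)|/A_k=\sum_ka_k|\hat g(k)|\ge c .$$
Now use $X\le r\min\{1,X\}+X^2/r$ with a large constant $r$. ∎

### 4.2 Sorting the neurons by direction

In this subsection, $F$ is any translate of the polynomial in Proposition 3. Let $\phi$ be a complex network (2) with at most $2N$ neurons such that
$$\|\phi\|_{L_1(\Omega)}\le C,\qquad\|\partial_z^{2-s}(\phi-F)\|_{L_2(B_{1/5})}\le\varepsilon\le N^{-1/2}. \tag{8}$$
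Fix a closed cube $Q\subset B_{1/20}$ centered at $0$, with edges parallel to the axes. Fix also a smooth even function $\kappa$ that equals 1 on $[-\frac15,\frac15]$ and vanishes outside $(-\frac14,\frac14)$.

For $\omega_{i1}\ne0$ put $t_i=\omega_i'/\omega_{i1}$, and define
$$u_\chi=\sum_{\omega_{i1}\ne0}\kappa(b_i)\,\chi(t_i)\,c_i|\omega_{i1}|\;\delta(z+t_i\cdot y-b_i/\omega_{i1}).$$
Write $u$ for the case $\chi\equiv1$. Then $u=\partial_z^2\phi$ on $B_{1/5}$. The Fourier transform of the $i$th term is a measure on the line $\eta=\zeta t_i$. Hence
$$T_{\chi,\lambda}u=\Pi_\lambda u_\chi. \tag{9}$$

Let $[K]=\max_{|\gamma|\le2}\sup_x(1+|x|)^{d+4}|\partial^\gamma K(x)|$. For Schwartz functions $K$, $\chi$, $h$, and for $z\in\mathbb R$ and $|y|\le1$, Proposition 2 gives
$$|\langle u,K\rangle|\le CN^6[K],\qquad|(h*_zu_\chi)(z,y)|\le CN^6[\chi]\,\|h\|_{C^2}. \tag{10}$$
For the first bound take $\Theta=\kappa(b)\omega_1^2\int_{\omega\cdot x=b}K$. For the second take $\Theta=\kappa(b)|\omega_1|\chi(\omega'/\omega_1)\,h(z+(\omega'\cdot y-b)/\omega_1)$, extended by zero at $\omega_1=0$.

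Put $E=\mathbf 1_{B_{1/5}}\partial_z^{2-s}(\phi-F)$, so that $\|E\|_{L_2(\mathbb R^d)}\le\varepsilon$.

**Lemma 2.** Let $\chi(t)=\chi_0(H(t-t_0))$, where $|t_0|\le1$ and $\chi_0$ lies in a fixed bounded family of Schwartz functions. Assume one of the following:

(a) $H=R^2$ and $\lambda\ge R^3$;

(b) $\lambda\ge H\ge R^{1/2}$, and $\hat\chi_0$ is supported in $B_{1/100}$.

Then for every $\mu>0$, uniformly on $Q$,
$$\Pi_\lambda u_\chi=T_{\chi,\lambda}\partial_z^2F+\partial_z^sT_{\chi,\lambda}E+O_\mu(N^6\lambda^{-\mu}).$$

*Proof.* The distribution $W=u-\partial_z^2F-\partial_z^sE$ vanishes on $B_{1/5}$ and satisfies the first bound in (10). By (9), it suffices to estimate $T_{\chi,\lambda}W$ on $Q$. The kernel of $T_{\chi,\lambda}$ is
$$\lambda^dH^{1-d}K_0\big(\lambda(z+t_0\cdot y),\,\lambda y/H\big),$$
where $K_0$ is the Schwartz kernel with symbol $\chi_0(\eta/\zeta)\psi(\zeta)$.

In case (a), $\lambda/H\ge\lambda^{1/3}$. In case (b), the kernel vanishes for $|y|>1/50$, so $|z+t_0\cdot y|\ge c|x|$ on its support outside $B_{1/10}$. In both cases, the kernel and its derivatives of order at most two are $O_\mu(\lambda^{-\mu}(1+|x|)^{-\mu})$ outside $B_{1/10}$. Only that part of the kernel contributes to $T_{\chi,\lambda}W$ on $Q\subset B_{1/20}$. ∎

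Fix $\rho\in C_c^\infty(\mathbb R^{d-1})$ whose integer translates sum to 1. Put $m=3000d$, so that $N^6R^{13-m}\le CN^{-20}$. For $\alpha\in\mathbb Z^{d-1}$ with $|\alpha|\le R^2$, and for multi-indices with $|\gamma|<m$, define
$$\chi_{\alpha,\gamma}(t)=(R^2t-\alpha)^\gamma\rho(R^2t-\alpha),\qquad G_\alpha=\sum_{|\gamma|<m}|P_{R^3}u_{\chi_{\alpha,\gamma}}| .$$
Thus $G_\alpha$ measures the smoothed second derivative of the neurons with $t_i$ near $\alpha/R^2$.

**Proposition 4.** Under (8),
$$\sum_\alpha\int_QG_\alpha^q\le C(\varepsilon N^s)^q+CN^{-1}.$$

*Proof.* Let $\chi=\chi_{\alpha,\gamma}$ and $E_\chi=\sum_{\lambda>R^3}T_{\chi,\lambda}E$. The cutoffs have bounded overlap, so Plancherel's theorem gives
$$\sum_{\alpha,\gamma}\|E_\chi\|_{L_2}^2\le C\varepsilon^2. \tag{11}$$
Sum Lemma 2(a) over $\lambda>R^3$. The polynomial $F$ does not contribute, and we obtain, as distributions in the interior of $Q$,
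$$u_\chi=P_{R^3}u_\chi+\partial_z^sE_\chi+O(N^{-20}). \tag{12}$$

Fix $y$. Cut the corresponding segment of $Q$ into intervals $I$ of length at most $R^{-4}$ whose interiors contain no atom of $u_\chi(\cdot,y)$. Each neuron occurs for only boundedly many $(\alpha,\gamma)$. So the total number of intervals, over all $(\alpha,\gamma)$, can be kept below $C(N+R^{2d+2})\le CN$.

By (10), $|\partial_z^mP_{R^3}u_\chi|\le CN^6R^{3m+13}$. Hence on $I$ the function $P_{R^3}u_\chi$ is within $CN^{-20}$ of a polynomial of degree less than $m$. Since $u_\chi=0$ inside $I$, (12) shows, for almost every $y$, that
$$E_\chi=p_I+O(N^{-20}|I|^s),\qquad p_I^{(s)}=-P_{R^3}u_\chi+O(N^{-20})\qquad\text{on }I,$$
where $p_I$ is a polynomial of degree less than $m+s$. The inverse inequality for polynomials gives
$$\sup_I|P_{R^3}u_\chi|\le C|I|^{-s-1/2}\|E_\chi(\cdot,y)\|_{L_2(I)}+CN^{-20}.$$
Since $q(s+\frac12)=1$ and $q\ge2/5$,
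$$\int_I|P_{R^3}u_\chi|^q\,dz\le C\|E_\chi(\cdot,y)\|_{L_2(I)}^q+CN^{-8}.$$
Sum over the at most $CN$ triples $(\alpha,\gamma,I)$. Hölder's inequality produces the factor $N^{1-q/2}=N^{sq}$. Then integrate in $y$ and use Jensen's inequality and (11). ∎

Let $\Phi(v)=\min\{v,v^{1/5}\}$ for $v\ge0$. This function is increasing and subadditive. It satisfies $\Phi(v)\le v^q$ and $\Phi(rv)\le\max\{r,r^{1/5}\}\Phi(v)$.

**Proposition 5.** Under (8), at every point of $Q$,
$$\sum_{k\in\mathcal K}a_k^2\,\Phi\Big(\frac{|P_{R^3}u_{\chi_k}|}{A_k}\Big)\le CJ^{-sq}\sum_\alpha G_\alpha^q+CN^{-1}.$$

*Proof.* On the support of $\rho(R^2t-\alpha)$, replace $\chi_k$ by its Taylor polynomial at $\alpha/R^2$:
$$\chi_k=\sum_{\alpha,\gamma}\frac{\partial^\gamma\chi_k(\alpha/R^2)}{\gamma!\,R^{2|\gamma|}}\,\chi_{\alpha,\gamma}+r_k .$$
By (7) and $M\le R$, we have $[r_k]\le CR^{4-m}$. Here we also use that $\varrho\ge cR^{1/2}(1+|t|)$ for $|t|\ge1/2$, which controls the directions not covered by the partition. By (7) and (10),
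$$|P_{R^3}u_{\chi_k}|\le C\sum_\alpha w_k(\alpha/R^2)\,G_\alpha+CN^{-20},$$
where
$$w_k(t)=\min\{1,\theta_M\}\,\varrho^{-\mu},\qquad\theta_M=M(|t_2|+R^{-2}),$$
and $\mu$ is a large constant depending on $d$. By subadditivity and (6), it remains to prove that for every $t$ and every $v>0$,
$$\sum_kA_k^q\,\Phi\big(w_k(t)v/A_k\big)\le Cv^q. \tag{13}$$

Put $A(M)=J^{-1/2}D(M,t)^{-5/2}$. By (7), both $A_k/A(M)$ and its reciprocal are at most $C\varrho^{5d/2}$. For $\mu$ large, summation over $k'$ therefore bounds the left side of (13) by
$$C\sum_MA(M)^q\,\Phi\big(\min\{1,\theta_M\}\,v/A(M)\big).$$
A term with $\theta_M\le1$ is at most $(\theta_Mv)^q$. These terms have a geometric sum bounded by $Cv^q$.

If $\theta_M>1$, then $M|t_2|\ge1/2$, and so $D(2M,t)\ge\frac43D(M,t)$. In this range the numbers $v_M=v/A(M)$ grow at least geometrically. Because $1/5<q<1$, the remaining terms sum to
$$v^q\sum_M\min\{v_M^{1-q},v_M^{1/5-q}\}\le Cv^q .\qquad∎$$

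### 4.3 Proof of Theorem 3

Let $\mathcal E$ be the worst-case error in question, and let $F$ be any translate of the polynomial in Proposition 3. The real and imaginary parts of $\kappa(|x|)F(x)$ belong to $X^{2,\infty}(\Omega)$, with norms at most $C$. Approximating both gives a complex network satisfying (8) with $\varepsilon=C\mathcal E$. We may assume $\varepsilon\le N^{-1/2}$, since otherwise there is nothing to prove.

Fix a dyadic constant $\Gamma\ge2$, to be chosen at the end. For $k\in\mathcal K$ put
$$b=P_{R^3}u_{\chi_k}/A_k,\qquad v=(P_{R^3}-P_{\Gamma M})u_{\chi_k}/A_k .$$
Cauchy–Schwarz and the formula for the kernel give $|\partial_z^sT_{\chi_k,\lambda}E|\le C\lambda^{s+d/2}\varepsilon$. Also $A_k\ge R^{-d}$ and $R^{6+5d/2}\varepsilon\le N^{-1/4}$. Hence Lemma 2(b) yields, on $Q$,
$$\Pi_Mu_{\chi_k}/A_k=U_k/A_k+O(N^{-1/4}),\qquad v=V_k/A_k+O(N^{-1/4}). \tag{14}$$

The low frequencies of $b$ are not controlled by the target. To handle them we adapt the Plancherel–Pólya–Nikol'skii argument [17, Chapter 1]. Fix $(z,y)\in\frac12Q$ and put
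$$h(z')=M\check\psi(M(z-z'))\,(b-v)(z',y),\qquad w(z')=M|\check\psi(M(z-z'))|^{1/5},$$
where $\check\psi$ is the inverse Fourier transform of $\psi$. Let $I=\|h\|_{L_1(\mathbb R)}$. Since $\Pi_MP_{\Gamma M}=\Pi_M$, we have $I\ge|\Pi_Mu_{\chi_k}(z,y)|/A_k$. The spectrum of $h$ lies in $[-3\Gamma M,3\Gamma M]$, so $\|h\|_\infty\le C\Gamma MI$. Thus
$$|h|\le\min\big\{C\Gamma MI,\ M|\check\psi(M(z-z'))|\,|b|\big\}+Cw|v| .$$
Where $|b|\le1$, the minimum is at most $Cw\Phi(|b|)$. Where $|b|>1$, a weighted geometric mean bounds it by $(C\Gamma I)^{4/5}w\Phi(|b|)$. Integrating in $z'$ gives
$$I\le C_\Gamma(1+I^{4/5})\int w\,\Phi(|b|)+C\int w|v| .$$
Dividing by $I$ when $I>1$, we obtain
$$\min\{1,I\}\le C_\Gamma\int w\,\Phi(|b|)+C\int w|v| .$$
The last constant does not depend on $\Gamma$.

By (10), $b$ and $v$ are bounded by a fixed power of $N$ on the whole line. Since $w$ decays rapidly and $M\ge R^{1/2}$, the points with $(z',y)\notin Q$ contribute $O_\Gamma(N^{-1})$. Integrate over $\frac12Q$, sum over $k$ with the weights $a_k^2$, and apply (14) and Propositions 4 and 5. The result is
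$$\sum_ka_k^2\int_{Q/2}\min\Big\{1,\frac{|U_k|}{A_k}\Big\}\le C_\Gamma\Big(\frac{\varepsilon N^s}{J^s}\Big)^q+C\sum_ka_k^2\int_Q\frac{|V_k|}{A_k}+C_\Gamma N^{-1/4}.$$

This inequality no longer involves the network, and it holds for every translate of $F$. Averaging over the translates and using Proposition 3, we get
$$c\le C_\Gamma\big(\varepsilon N^s/J^s\big)^q+C/\Gamma+C_\Gamma N^{-1/4}.$$
Choose $\Gamma$ large, depending only on $d$, and then take $N$ large. It follows that $\mathcal E\ge c(J/N)^s$. ∎

## 5 Conclusion

For fixed $d\ge2$ and $2\le p\le\infty$, the number of neurons that one hidden layer needs to reach accuracy $\varepsilon$ on the unit ball of $X^{2,p}$ has exact order $\varepsilon^{-1/2}\log^d(1/\varepsilon)$ in $L_2$ and $\varepsilon^{-1}\log(1/\varepsilon)$ in $H^1$. Imposing the Dirichlet condition exactly does not change these orders, although no nontrivial network with fewer than $2^{d-2}$ neurons satisfies it.

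Two questions remain. Theorem 1 also gives upper bounds in $L_r$ for $r<2$, and Theorem 3 gives lower bounds for $r>2$, but we have not proved matching bounds for $r\ne2$. We have also not tracked how the constants in these two theorems depend on $d$.
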